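# THE SHARP SIGNAL THRESHOLD FOR BANDWIDTH SELECTION IN LARGE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how weak the last nonzero subdiagonal of a $p\times p$ covariance matrix can be if its bandwidth $K$ is to be recovered from $n$ observations. For Gaussian data with $\log p=o(n)$, the minimax threshold for the mean squared correlation on that subdiagonal is
$$\frac{2}{n}\sqrt{\frac{\log\min(K,p-K)}{p-K}},$$
including the constant 2, as $\min(K,p-K)\to\infty$. It is attained for every such $K$ when the eigenvalues are bounded away from zero and infinity, and without any eigenvalue condition when $K=o(n)$. For well-conditioned matrices with $K=o(n)$ we also find the exact local threshold, which shows that correlation inside the band makes recovery easier. The rate extends to linear models with slightly more than four moments. Under bounded fourth moments alone, the optimal rate is $n^{-1}\log\min(K,p-K)$.

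*Key words and phrases:* Banding, Cholesky decomposition, covariance matrix, exact recovery, minimax threshold, self-normalization.

## 1. Introduction

Banding is a standard way to regularize a large covariance matrix when the variables are ordered (Bickel and Levina [2008]), and it requires a bandwidth. Let $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^p$ be i.i.d. with mean zero and positive definite covariance matrix $\Sigma=(\sigma_{lj})$. Write
$$h(k)=\frac1{p-k}\sum_{l=1}^{p-k}\sigma_{l,l+k}^2,\qquad K=\max\{k:h(k)>0\}.$$
We look for an estimator with $P(\hat K=K)\to1$ under the weakest condition on the $K$th subdiagonal.

Zhu et al. [2025, Theorem 2.2] proved consistency of a ridge ratio criterion for sub-Gaussian data when
$$\log p=o(n^{1/5})\qquad\text{and}\qquad h(K)\gg\sqrt{\{\log(p\vee n)\}^5/n}.\tag{1.1}$$
Their criterion uses the U-statistics of Qiu and Chen [2012], whose own selector needs each subdiagonal in the band to carry a nonvanishing share of $\operatorname{tr}(\Sigma^2)$. Li and Zou [2016] treated fixed $K$ with squared in-band entries much larger than $\log n/n$. The best general rate we know of is due to Bien et al. [2016, Theorems 3 and 4]. For sub-Gaussian coordinates, their convex banding recovers $K$ if
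$$\min_{1\le k\le K}h(k)\ge C\log p/n.\tag{1.2}$$

Several related problems have also been studied. He and Chen [2016] tested individual subdiagonals. Jin and Ke [2016] and Wang et al. [2023] proposed selectors that can exploit sparse subdiagonals, which we do not assume. Cai and Ma [2013] and Butucea and Zgheib [2016] developed minimax tests of the simple hypothesis $\Sigma=I$. Qiu and Chen [2015] and Huang et al. [2026] chose the bandwidth to minimize an estimation risk.

We improve (1.1) and (1.2) in three ways.

1. For a class of laws that includes Gaussian and heavy-tailed linear models, Theorem 2.2 reaches the order displayed in the abstract. For $K\le p/2$ this is smaller than (1.2) by a factor of order at least $\sqrt{p\log p}$.
2. Theorem 2.3 gives a matching Gaussian lower bound, with the same constant, around any banded matrix.
3. Theorem 2.4 finds the optimal rate under fourth moments alone. It gives consistent selection whenever the assumptions of Zhu et al. [2025] hold, and it puts no restriction on $p$.

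The main device is a pair of triangular transformations. They preserve the position of the last nonzero subdiagonal while removing the dependence between the estimates of its entries. Section 2 presents the estimators and results, and Section 3 contains the proofs.

## 2. Estimation of the Bandwidth and its Optimality

In this section we construct the estimator, state its consistency, and show that its signal condition cannot be relaxed.

Limits are taken as $n\to\infty$, and $p$, $K$ and the law of $\mathbf X_1$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product. The notation $\Sigma\simeq\Sigma_0$ means $\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|\to0$. For symmetric $H$, let $Q_H=\mathbf X_1^\top H\mathbf X_1-\operatorname{tr}(H\Sigma)$.

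**Assumption 2.1.** $\log p=o(n)$.

**Assumption 2.2.** There are constants $r\in(2,4]$ and $\kappa$ such that $E|Q_H|^r\le\kappa(EQ_H^2)^{r/2}<\infty$ for all symmetric $H$.

**Assumption 2.3.** There is a constant $\omega>0$ such that $EQ_H^2\le2\omega\operatorname{tr}\{(H\Sigma)^2\}$ for all symmetric $H$.

**Remark 2.1.** Let $\mathbf X_1=\Gamma\mathbf Z$, where the entries of $\mathbf Z$ are independent and standardized, $E|Z_t|^{2r}$ is bounded, and $\operatorname{Var}(Z_t^2)$ is bounded away from zero. With $M=\Gamma^\top H\Gamma$,
$$EQ_H^2=2\sum_{s\ne t}M_{st}^2+\sum_tM_{tt}^2\operatorname{Var}(Z_t^2),\qquad\|M\|_F^2=\operatorname{tr}\{(H\Sigma)^2\}.$$
The inequality of Whittle [1960] gives $E|Q_H|^r\le C_r\max_tE|Z_t|^{2r}\|M\|_F^r$. Thus Assumptions 2.2 and 2.3 hold with $\omega=1\vee\sup_t\operatorname{Var}(Z_t^2)/2$. For Gaussian data, $\omega=1$. In that case an unknown mean changes none of the asymptotic results, since an orthogonal transformation of the sample produces $n-1$ centered i.i.d. observations.

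### 2.1 Triangular Filters

A *filter pair* $(A,B)$ consists of an invertible lower triangular matrix $A$ and an invertible upper triangular matrix $B$. Since $(A\Sigma B^\top)_{lj}=\sum_{s\le l,\,t\ge j}A_{ls}\sigma_{st}B_{jt}$, we have
$$(A\Sigma B^\top)_{l,l+k}=\begin{cases}0,&k>K,\\A_{ll}\,\sigma_{l,l+K}\,B_{l+K,l+K},&k=K.\end{cases}\tag{2.1}$$
Hence, for any filter pair, $K$ is the largest lag at which
$$\mathbf Y_i(k)=\big((A\mathbf X_i)_l\,(B\mathbf X_i)_{l+k}\big)_{1\le l\le p-k}$$
has a nonzero mean. We are therefore free to choose the filters to reduce noise.

This suggests the following measure of signal. Let $d_l^{(q)}$ be the error variance of the best linear predictor of $X_{1l}$ from the coordinates $j$ with $l-q\le j<l$. Define $\tilde d_l^{(q)}$ in the same way from the coordinates with $l<j\le l+q$. Put
$$g_q(K)=\frac1{p-K}\sum_{l=1}^{p-K}\frac{\sigma_{l,l+K}^2}{d_l^{(q)}\,\tilde d_{l+K}^{(q)}},\qquad0\le q\le\infty.$$
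Then $g_0(K)\le g_q(K)\le g_\infty(K)$. The smallest of these, $g_0(K)$, is the mean squared correlation at lag $K$. It equals $h(K)$ when the variances are one.

### 2.2 A Self-Normalized Criterion

Fix an integer $J\ge1$ and a sequence $c_n\to\infty$ with $c_n=o(n)$, which may grow arbitrarily slowly. For $1\le k\le p-1$, set
$$\ell_k=\log\min(k,p-k),\qquad x_k=\ell_k+c_n.$$
Take disjoint batches of observations $\mathcal D_0,\dots,\mathcal D_{J+1}$, each of size $N=\lfloor n/(J+2)\rfloor$. The *pilot* consists of $\mathcal D_0$ and any auxiliary randomization. For each lag $k$, a filter pair is computed from the pilot.

For $1\le j\le J$, let $\bar{\mathbf Y}_j(k)$ be the average of $\mathbf Y_i(k)$ over $\mathcal D_1\cup\dots\cup\mathcal D_j$. With $0/0=0$, define
$$t_j(k)=\frac{\sum_{i\in\mathcal D_{j+1}}\bar{\mathbf Y}_j(k)^\top\mathbf Y_i(k)}{\big[\sum_{i\in\mathcal D_{j+1}}\{\bar{\mathbf Y}_j(k)^\top\mathbf Y_i(k)\}^2\big]^{1/2}},\qquad W(k)=\sum_{j=1}^Jt_j(k)^2.$$
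With $\max\emptyset=0$, the selected bandwidth is
$$\hat K_{A,B}=\max\{1\le k\le p-1:\ W(k)>2(1+1/J)x_k\}.\tag{2.2}$$
Each $t_j(k)$ is a self-normalized version of the cross U-statistic of Kim and Ramdas [2024]. Using many batches makes the cost of sample splitting small.

The first theorem applies to arbitrary filters. Let $\theta$ and $V$ be the mean and covariance matrix of $\mathbf Y_i(K)$, $i\notin\mathcal D_0$, given the pilot.

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) For any filters, $P(\hat K_{A,B}>K)\to0$.*

*(b) Let $K\ge1$. Suppose that, for a constant $\beta>2+4/J$,*
$$P\big(n\|\theta\|^2\ge\beta\|V\|_F\sqrt{x_K}\big)\to1\qquad\text{and}\qquad\frac{\|V\|x_K}{n\|\theta\|^2}=o_p(1).$$
*Then $P(\hat K_{A,B}=K)\to1$.*

### 2.3 Choice of the Filters

We use two constructions. Whenever one is undefined, because a matrix is singular or a grid is empty, we take $A=B=I$.

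#### 2.3.1 Cholesky Filters

Choose an integer $q\ge1$ with $q=o(n)$, and let $b=\lceil\sqrt{qn}\rceil$. Draw $\pi$ uniformly from $\{0,\dots,b-1\}$. Divide $\{1,\dots,p\}$ into blocks by cutting between $l$ and $l+1$ whenever $l\equiv\pi\pmod b$.

Let $S=N^{-1}\sum_{i\in\mathcal D_0}\mathbf X_i\mathbf X_i^\top$. On each block $\mathcal I$, factor the principal submatrix as
$$S_{\mathcal I}=\hat L_{\mathcal I}\hat L_{\mathcal I}^\top=\hat U_{\mathcal I}\hat U_{\mathcal I}^\top,$$
with $\hat L_{\mathcal I}$ lower triangular and $\hat U_{\mathcal I}$ upper triangular. For all lags, take the block diagonal matrices $A=\operatorname{diag}(\hat L_{\mathcal I}^{-1})$ and $B=\operatorname{diag}(\hat U_{\mathcal I}^{-1})$.

#### 2.3.2 Penalized Filters

When $K$ exceeds $n$, the whole band cannot be regressed out. It turns out to be enough to remove its large correlations.

Let $\delta=\{\log(pn)/N\}^{1/6}$. Clip every coordinate of the pilot observations to $[-1/\delta,1/\delta]$, and let $\tilde S$ be the resulting second moment matrix. Put $\hat D=\operatorname{diag}(\tilde S)$ and $\hat R=\hat D^{-1/2}\tilde S\hat D^{-1/2}$. Let $a_l(\lambda)$ solve the convex problem
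$$\min\big\{a^\top\hat Ra+\lambda\|a\|_1^2:\ a\in\mathbb R^p\text{ has $l$th entry }1\text{ and all later entries }0\big\}.\tag{2.3}$$
At lag $k$, choose $\hat\lambda$ to minimize $\lambda\sum_{l\le p-k}\|a_l(\lambda)\|_1^2$ over the grid
$$\mathcal L=\{2^{-t}:t\in\mathbb N,\ \delta^{1/2}\le2^{-t}\le\delta^{1/4}\}.$$
Take $A$ with rows $a_l(\hat\lambda)^\top\hat D^{-1/2}$, and $B=\hat D^{-1/2}$.

#### 2.3.3 Consistency of the Combined Estimator

Let $\hat K$ be the larger of the two values of (2.2) given by these filters. If $K=0$, it is consistent by Theorem 2.1(a). The following theorem is the main result.

**Theorem 2.2.** *Suppose Assumptions 2.1–2.3 hold, $K\ge1$ and $c_n=o(p-K)$. Fix $\beta>2+4/J$ and let*
$$\rho_n=\frac{\beta\omega}{n}\sqrt{\frac{\ell_K+c_n}{p-K}}.$$
*Then $P(\hat K=K)\to1$ in each of the following cases.*

*(a) The eigenvalues of $\Sigma$ lie in $[\varepsilon_0,1/\varepsilon_0]$ for a constant $\varepsilon_0>0$, and $g_0(K)\ge\rho_n$.*

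*(b) $\Sigma\simeq\Sigma_0$ for some $\Sigma_0$ of bandwidth $K_0\le q$, and $g_q(K)\ge\rho_n$.*

*(c) $\Sigma\simeq\Sigma_0$ for some $\Sigma_0$ of bandwidth $K_0=o(q)$ and bounded condition number, and $g_\infty(K)\ge\rho_n$.*

**Remark 2.2.** Part (a) allows $K\gg n$. In parts (b) and (c) one may take $\Sigma_0=\Sigma$. Thus, for $K\le q$, the condition $g_0(K)\ge\rho_n$ suffices whatever the eigenvalues are. No lower bound is imposed on the other subdiagonals. The estimator does not use $r$, $\kappa$, $\omega$, $\varepsilon_0$ or the size of the signal.

### 2.4 Lower Bounds

The next theorem holds even for estimators that know $\Sigma_0$.

**Theorem 2.3.** *Let the data be Gaussian and let Assumption 2.1 hold. Let $\Sigma_0$ be any positive definite matrix of bandwidth $K_0$, and let $\tilde K$ be any estimator, possibly randomized.*

*(a) Let $\mathcal K\subset\{K_0+1,\dots,p-1\}$ with $|\mathcal K|\to\infty$, and fix $0<\beta<2$. There is a sequence $\Sigma\simeq\Sigma_0$ with bandwidth $K\in\mathcal K$ such that*
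$$g_\infty(K)=\frac{\beta+o(1)}n\sqrt{\frac{\log|\mathcal K|}{p-K}}\qquad\text{and}\qquad P_\Sigma(\tilde K=K)\to0.$$

*(b) Let $K>K_0$ with $p-K\to\infty$, and fix any $\beta>0$. If $P_{\Sigma_0}(\tilde K=K_0)\to1$, there is a sequence $\Sigma\simeq\Sigma_0$ with bandwidth $K$ such that*
$$g_\infty(K)=\frac{\beta+o(1)}{n\sqrt{p-K}}\qquad\text{and}\qquad P_\Sigma(\tilde K=K)\to0.$$

*If $\Sigma_0=I$, these matrices have unit diagonal, and the same formulas hold for $h(K)$.*

Together, the two theorems identify the minimax threshold at every scale of bandwidth. Let $k_n$ satisfy $w_n=\min(k_n,p-k_n)\to\infty$, and fix $\varepsilon_0\in(0,1)$. Let $\mathcal U(\beta)$ be the class of correlation matrices with eigenvalues in $[\varepsilon_0,1/\varepsilon_0]$ whose bandwidth satisfies
$$|K-k_n|\le w_n/2,\qquad h(K)\ge\frac\beta n\sqrt{\frac{\ell_K}{p-K}}.$$

**Corollary 2.1.** *For Gaussian data with $\log p=o(n)$,*
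$$\inf_{\tilde K}\sup_{\Sigma\in\mathcal U(\beta)}P_\Sigma(\tilde K\ne K)\to\begin{cases}0,&\beta>2,\\1,&0<\beta<2.\end{cases}$$

**Remark 2.3.** Theorems 2.2(c) and 2.3(a) also match locally. Near any well-conditioned $\Sigma_0$ of bandwidth $o(n)$, the Gaussian threshold for larger lags is the same expression with $g_\infty(K)$ in place of $h(K)$. Since $g_\infty\ge g_0$, the identity is a least favourable correlation structure.

For example, let $\Sigma_0$ be the correlation matrix of the moving average $Z_l+\alpha Z_{l-1}$, with $|\alpha|<1$. Its prediction variances tend to $1/(1+\alpha^2)$ away from the ends. A signal spread evenly along the subdiagonal can then be weaker by the factor $(1+\alpha^2)^2$.

For bounded $K$ and $p\to\infty$, Theorem 2.3(b) shows that $c_n\to\infty$ cannot be avoided. The right condition there is $n\sqrt p\,g_\infty(K)\to\infty$.

### 2.5 Selection under Fourth Moments

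We now drop Assumptions 2.1–2.3 and suppose only that $\max_lEX_{1l}^4\le\tau$. We use a majority vote over groups, as in median-of-means estimation (Minsker [2015]).

Let $M_k=\lceil2\ell_k+c_n\rceil$. If $M_k\le n$, form $M_k$ disjoint groups of $\lfloor n/M_k\rfloor$ observations. In each group, compute $h(k)$ with the group's second moment matrix in place of $\Sigma$. Call lag $k$ *active* if more than half of these values exceed $64\tau M_k/n$. Let $\check K$ be the largest active lag, or 0 if there is none.

**Theorem 2.4.** *(a) For all $n$, $p$ and $c_n>0$, if $K=0$ or $h(K)>256\tau M_K/n$, then $P(\check K\ne K)\le4e^{-c_n}$.*

*(b) Let $\mathcal K\subset\{1,\dots,p-1\}$ with $0<\log|\mathcal K|\le n/4$. For every estimator $\tilde K$ there is a law with $\max_l|X_{1l}|\le\sqrt2$, eigenvalues in $[1/2,3/2]$ and bandwidth $K\in\mathcal K$ such that*
$$h(K)=\frac{\log|\mathcal K|}{4n}\qquad\text{and}\qquad P(\tilde K=K)\le|\mathcal K|^{-1/4}.$$

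**Remark 2.4.** Take $c_n=\tau=\log n$. For sub-Gaussian coordinates, (1.1) then implies the conditions of part (a) for large $n$. Part (b) shows that the rate $\ell_K/n$ is optimal under conditions on the marginal tails alone.

A gain from large $p$ is also impossible under joint sub-Gaussianity alone. Let $T$ have ones on the two first off-diagonals and zeros elsewhere. Mix $N(0,I+T/4)$ and $N(0,I-T/4)$ with weights $(1\pm a)/2$. This law is uniformly sub-Gaussian and has $h(1)=a^2/16$. The likelihood ratio of the sample against $a=0$ has second moment at most $(1+a^2)^n$. So $K=1$ cannot be consistently distinguished from $K=0$ if $h(1)=O(1/n)$.

**Remark 2.5.** The constant $2\omega$ is shown to be optimal only for Gaussian data. When $K$ is of order $n$ or larger and the eigenvalues are unrestricted, our only general guarantee is Theorem 2.4. Theorems 2.1–2.3 are asymptotic, and we make no claim about finite-sample calibration. Precision matrices are not treated here.

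## 3. Proof of main results

We use the following known facts.

**(F1)** For positive semidefinite $G$ and $\tilde G$, Schur's inequality gives $\|G\circ\tilde G\|\le\max_lG_{ll}\,\|\tilde G\|$. If $0\preceq G\preceq\tilde G$, then $\|G\|\le\|\tilde G\|$ and $\|G\|_F\le\|\tilde G\|_F$.

**(F2)** For independent centered variables and $1\le\alpha\le2$, $E|\sum U_i|^\alpha\le2\sum E|U_i|^\alpha$ (von Bahr and Esseen [1965]). Consequently, the average of $s\to\infty$ i.i.d. nonnegative variables with $EU^{r/2}\le\kappa(EU)^{r/2}$ is $\{1+o_p(1)\}EU$, uniformly over their law.

**(F3)** Let $\mathbf Z\in\mathbb R^d$ have second moment matrix $\Gamma$, and suppose $\{E(v^\top\mathbf Z)^4\}^{1/2}\le\mathsf h\,v^\top\Gamma v$ for all $v$, where $\mathsf h>1$. With probability at least $1-\eta$, the second moment matrix of $N$ independent copies dominates
$$\big[1-C\mathsf h\sqrt{\{d+2\log(2/\eta)\}/N}\big]\Gamma,$$
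where $C$ is an absolute constant (Oliveira [2016]).

Three lemmas precede the proofs of the theorems. The first is a self-normalized tail bound, proved by the truncation method of Shao [1997].

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. and centered, with $E|\xi_1|^r\le\kappa(E\xi_1^2)^{r/2}<\infty$. Let $t=\sum\xi_i/(\sum\xi_i^2)^{1/2}$. For each $\gamma\in(0,1)$ there is $c=c(\gamma,r,\kappa)>0$ such that*
$$P(|t|\ge z)\le6e^{-(1-\gamma)z^2/2},\qquad0<z\le c\sqrt N.$$

*Proof.* The case of zero variance is trivial, so assume $E\xi_1^2=1$. Choose $\eta\in(0,1)$ with $(1-\eta)^3/(1+\eta)\ge1-\gamma$. Put
$$u=\eta\sqrt N/z,\qquad Q=\sum\xi_i^2,\qquad M=\#\{i:\xi_i>u\}.$$
By the Cauchy–Schwarz inequality, $\sum\xi_i\le\sum(\xi_i\wedge u)+\sqrt{MQ}$. Hence $t\ge z$ implies one of the events
$$\sum(\xi_i\wedge u)\ge(1-\eta)^{3/2}z\sqrt N,\qquad M\ge\eta^2z^2,\qquad Q<(1-\eta)N.$$

The variables $\xi_i\wedge u$ are at most $u$, with nonpositive mean and second moment at most one. The one-sided Bernstein inequality bounds the probability of the first event by
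$$\exp\Big\{-\frac{(1-\eta)^3z^2}{2(1+\eta/3)}\Big\}\le e^{-(1-\gamma)z^2/2}.$$

For the second event, $u\ge\eta/c$ gives $NP(\xi_1>u)\le\kappa\eta^{-2}(c/\eta)^{r-2}z^2$. For small $c$, Markov's inequality applied to $e^{M/\eta^2}$ yields
$$P(M\ge\eta^2z^2)\le\exp\{-z^2+e^{1/\eta^2}NP(\xi_1>u)\}\le e^{-z^2/2}.$$

For the third, choose $C_1$ with $\kappa C_1^{1-r/2}\le\eta/2$, so that $E(\xi_1^2\wedge C_1)\ge1-\eta/2$. Hoeffding's inequality bounds the probability by $\exp\{-\eta^2N/(2C_1^2)\}$. This is at most $e^{-z^2/2}$ if $c\le\eta/C_1$.

The same argument applies to $-t$. □

**Lemma 3.2.** *Let $K\ge1$ and $m=p-K$. Let $G$ be the leading $m\times m$ submatrix of $A\Sigma A^\top$, let $\tilde G$ be the trailing $m\times m$ submatrix of $B\Sigma B^\top$, and put $\Pi=G\circ\tilde G$. Under Assumption 2.3,*
$$\|V\|\le2\omega\|\Pi\|,\qquad\|V\|_F\le\omega\big(\|\Pi\|_F+\|\Pi\|^{1/2}\|\theta\|\big).$$

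*Proof.* Every linear combination of the entries of $\mathbf Y_i(K)$ is a quadratic form in $\mathbf X_i$. So Assumption 2.3 gives $V\preceq\omega V^0$, where $V^0$ is the value of $V$ for Gaussian data. Write $C=A\Sigma B^\top$. The Gaussian fourth moment formula gives
$$V^0_{lj}=G_{lj}\tilde G_{lj}+C_{l,j+K}C_{j,l+K}.$$
If $l\ne j$, one of $j+K-l$ and $l+K-j$ exceeds $K$, and the last term vanishes by (2.1). Thus $V^0=\Pi+\operatorname{diag}(\theta_l^2)$. Finally, $\theta_l^2\le G_{ll}\tilde G_{ll}\le\|\Pi\|$, and both bounds follow from (F1). □

The next lemma uses polynomial approximation of the inverse of a banded matrix, as in Demko et al. [1984].

**Lemma 3.3.** *If $\Sigma\simeq\Sigma_0$, the prediction variances of $\Sigma$ and $\Sigma_0$ agree up to a factor $1+o(1)$, uniformly in $l$ and $q$. If, in addition, $\Sigma_0$ has bandwidth $K_0=o(q)$ and bounded condition number, then $g_q(K)=\{1+o(1)\}g_\infty(K)$.*

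*Proof.* Each prediction variance is the minimum of $v^\top\Sigma v$ over a set that does not depend on $\Sigma$. This proves the first claim. For the second, it suffices to compare the prediction variances of $\Sigma_0$, and we may assume $K_0\ge1$ and $l\ge2$.

Let $\lambda=\|\Sigma_0\|$ and let $\chi$ be the condition number. Let $\Gamma$ be the leading submatrix of order $l-1$, and let $v$ hold the first $l-1$ entries of column $l$. The optimal coefficient vector is $\phi=\Gamma^{-1}v$. For $t=\lfloor q/K_0\rfloor$, the vector
$$\phi_t=\lambda^{-1}\sum_{i=0}^{t-1}(I-\Gamma/\lambda)^iv$$
is supported on the last $tK_0\le q$ coordinates, and $\phi-\phi_t=(I-\Gamma/\lambda)^t\phi$. Since $\phi^\top\Gamma\phi\le\lambda\le\chi d_l^{(\infty)}$,
$$0\le d_l^{(q)}-d_l^{(\infty)}\le(\phi-\phi_t)^\top\Gamma(\phi-\phi_t)\le\chi(1-1/\chi)^{2t}d_l^{(\infty)}.$$
Here $t\to\infty$. Reversing the coordinates gives the same bound for $\tilde d_l^{(q)}$. □

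### 3.1 The Proof of Theorem 2.1

*Proof of (a).* Choose $\gamma\in(0,1/2)$ such that $\alpha=(1-2\gamma)(1+1/J)>1$. Fix $k>K$ and let $w=2(1+1/J)x_k$. Since $\max_kx_k=o(N)$, for large $n$ we have $w\le c^2N$ at every lag, with $c$ as in Lemma 3.1.

Let $\mathcal F_j$ be generated by the pilot and $\mathcal D_1,\dots,\mathcal D_j$. Given $\mathcal F_j$, the summands of $t_j(k)$ are i.i.d. quadratic forms, and they are centered by (2.1). Lemma 3.1 applies by Assumption 2.2. With $\lambda=(1-2\gamma)/2$,
$$E\big[e^{\lambda\{t_j(k)^2\wedge w\}}\mid\mathcal F_j\big]\le1+6\lambda\int_0^we^{-\gamma y/2}\,dy\le1+6/\gamma.$$
The event $W(k)>w$ implies $\sum_j\{t_j(k)^2\wedge w\}\ge w$. Successive conditioning and Markov's inequality therefore give $P\{W(k)>w\}\le(1+6/\gamma)^Je^{-\alpha x_k}$. Summing over $k$,
$$P(\hat K_{A,B}>K)\le2(1+6/\gamma)^Je^{-\alpha c_n}\sum_{i\ge1}i^{-\alpha}\to0.$$

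*Proof of (b).* Write $x=x_K$ and $\nu=n\|\theta\|^2/(\beta\sqrt x)$, which is positive by (2.1). There is a deterministic $\epsilon_n\to0$ such that, with probability tending to one,
$$\|V\|_F\le\nu,\qquad\|V\|\le\epsilon_nn\|\theta\|^2/x=\epsilon_n\beta\nu/\sqrt x.\tag{3.1}$$
Condition on a pilot satisfying (3.1). All estimates below are uniform over such pilots.

Fix $j$, put $s=jN$, and write $\bar{\mathbf Y}_j(K)=\theta+\zeta$. Given $\mathcal F_j$, the summands $\xi_i$ of $t_j(K)$ have mean and variance
$$\mu=\|\theta\|^2+\theta^\top\zeta,\qquad v=(\theta+\zeta)^\top V(\theta+\zeta).$$

Step 1. By (3.1), $E(\theta^\top\zeta)^2\le\|V\|\|\theta\|^2/s=o(\|\theta\|^4)$. Hence $\mu=\{1+o_p(1)\}\|\theta\|^2$.

Step 2. With $\tilde{\mathbf Y}_i=\mathbf Y_i(K)-\theta$ and indices in $\mathcal D_1\cup\dots\cup\mathcal D_j$,
$$s\,\zeta^\top V\zeta=\frac1s\sum_i\tilde{\mathbf Y}_i^\top V\tilde{\mathbf Y}_i+\frac1s\sum_{i\ne i'}\tilde{\mathbf Y}_i^\top V\tilde{\mathbf Y}_{i'}.$$
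The summands of the first term have mean $\|V\|_F^2$. Diagonalizing $V$ and using Minkowski's inequality with Assumption 2.2 bounds their $L_{r/2}$ norm by $\kappa^{2/r}\|V\|_F^2$. By (F2), the first term is $\{1+o_p(1)\}\|V\|_F^2$.

The second term is centered, with variance at most $2\operatorname{tr}(V^4)\le2\|V\|^2\|V\|_F^2=o(\nu^4)$. Also $s\,\theta^\top V\theta\le\epsilon_n\beta^2\nu^2$. The triangle inequality for $\|V^{1/2}\cdot\|$ now gives
$$v\le\{1+o_p(1)\}\nu^2/(jN).$$

Step 3. Let $\bar\xi$ be the average of the $\xi_i$. Since $x\to\infty$, Chebyshev's inequality gives $\bar\xi-\mu=O_p(\nu/N)=o_p(\|\theta\|^2)$. By (F2),
$$\hat v:=\frac1N\sum(\xi_i-\bar\xi)^2\le\frac1N\sum(\xi_i-\mu)^2=\{1+o_p(1)\}v.$$
Using $x=o(N)$, we obtain
$$\frac1{t_j(K)^2}=\frac1N+\frac{\hat v}{N\bar\xi^2}\le\{1+o_p(1)\}\frac{(J+2)^2}{j\beta^2x}.$$
It follows that
$$W(K)\ge\{1-o_p(1)\}\frac{\beta^2J(J+1)}{2(J+2)^2}\,x.$$
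The coefficient exceeds $2(1+1/J)$ because $\beta>2(J+2)/J$. Thus $P(\hat K_{A,B}\ge K)\to1$, and part (a) finishes the proof. □

### 3.2 The Proof of Theorem 2.2

*Proof.* Write $m=p-K$ and $x=x_K$. Since $\ell_K\le\log m$ and $c_n=o(m)$, we have $x=o(m)$. By Theorem 2.1(a), neither construction overestimates $K$, with probability tending to one.

It suffices to show that one of the constructions satisfies
$$\|\Pi\|=O_p(1),\qquad\|\Pi\|_F^2\le\{1+o_p(1)\}m,\qquad\|\theta\|^2\ge\{1-o_p(1)\}m\rho_n.\tag{3.2}$$
Indeed, $nm\rho_n=\beta\omega\sqrt{mx}$, so Lemma 3.2 and (3.2) give
$$\frac{\|V\|x}{n\|\theta\|^2}=O_p\big(\sqrt{x/m}\big),\qquad\frac{\|V\|_F\sqrt x}{n\|\theta\|^2}\le\frac1\beta+o_p(1)+O_p\big\{n^{-1/2}(x/m)^{1/4}\big\}.$$
Theorem 2.1(b) then applies with any constant in $(2+4/J,\beta)$.

**Case (a).** We use the penalized filters.

Step 1. Assumption 2.3 gives $EX_{1l}^4\le(1+2\omega)\varepsilon_0^{-2}$. Clipping changes $X_{1l}$ by at most $\delta(EX_{1l}^4)^{1/2}$ in $L_2$, so $\|E\tilde S-\Sigma\|_{\max}=O(\delta)$. Hoeffding's inequality and a union bound give
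$$\|\tilde S-E\tilde S\|_{\max}=O_p\big\{\delta^{-2}\sqrt{\log(pn)/N}\big\}=O_p(\delta).$$
Hence $\hat D_{ll}/\sigma_{ll}\to1$ in probability, uniformly in $l$. By (2.1), $\theta_l^2=\sigma_{l,l+K}^2/(\hat D_{ll}\hat D_{l+K,l+K})$. So $\|\theta\|^2=\{1+o_p(1)\}mg_0(K)$, which gives the third bound in (3.2).

Let $R=\hat D^{-1/2}\Sigma\hat D^{-1/2}=B\Sigma B^\top$. From now on we work on the event
$$\|\hat R-R\|_{\max}\le\delta^{1/2},\qquad\|R\|\le2\varepsilon_0^{-2},$$
whose probability tends to one.

Step 2. Let $f_l(\lambda)$ be the minimum in (2.3), and put $u_l(\lambda)=\lambda\|a_l(\lambda)\|_1^2$. The matrix $\hat R$ is positive semidefinite with unit diagonal, so $0\le u_l(\lambda)\le f_l(\lambda)\le1+\lambda$. Using $a_l(\lambda)$ as a candidate at penalty $\lambda/2$ shows that
$$u_l(\lambda)\le2\{f_l(\lambda)-f_l(\lambda/2)\}.$$
The right side telescopes over the grid, giving $\sum_{\lambda\in\mathcal L}u_l(\lambda)\le4$. By the choice of $\hat\lambda$ at lag $K$,
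$$\sum_{l\le m}u_l(\hat\lambda)\le4m/|\mathcal L|=o(m).\tag{3.3}$$

Step 3. Drop the argument $\hat\lambda$. The optimality condition for (2.3) gives $|(\hat Ra_l)_i|\le\hat\lambda\|a_l\|_1$ for $i<l$. For $j<l$, the vector $a_j$ is supported on these coordinates. Since $\|\hat R-R\|_{\max}\le\hat\lambda$,
$$|G_{lj}|=|a_j^\top Ra_l|\le2\hat\lambda\|a_j\|_1\|a_l\|_1=2\sqrt{u_ju_l}.$$
As $u_j\le2$, we get $G_{lj}^2\le8u_l$ for all $j\ne l$. Similarly, $G_{ll}\le f_l\le1+\hat\lambda$ and $\tilde G_{ll}\le1+\hat\lambda$. Every row of $\tilde G$ has norm at most $\|R\|$. Therefore (F1) and (3.3) give
$$\|\Pi\|\le2\|R\|,\qquad\|\Pi\|_F^2\le(1+\hat\lambda)^4m+8\|R\|^2\sum_{l\le m}u_l=\{1+o(1)\}m.$$
This proves (3.2).

**Case (b).** We use the Cholesky filters. Note that $q=o(b)$ and $b=o(n)$.

Step 1. Condition on the offset $\pi$. Apply (F3) to each block, with $\mathsf h^2=1+2\omega$ and $\eta=1/(pn)$. With probability at least $1-1/n$, we have $S_{\mathcal I}\succeq\{1-o(1)\}\Sigma_{\mathcal I}$ on all blocks. On this event, for a deterministic sequence $\varrho\to1$, the diagonal blocks of $B\Sigma B^\top$ and of $G^0=A\Sigma_0A^\top$ have norm at most $\varrho$. In particular, $\|\tilde G\|_{\max}\le\varrho$.

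Step 2. Since $K_0\le b$, the matrix $G^0$ is block tridiagonal. Its off-diagonal blocks have norm at most $\varrho$, because $G^0$ is positive semidefinite. They have rank at most $K_0$, because the corresponding blocks of $\Sigma_0$ have at most $K_0$ nonzero rows.

Let $n_c$ be the number of cuts among the first $m$ coordinates. Since $A\Sigma A^\top\preceq\{1+o(1)\}G^0$,
$$\|G\|\le3+o(1),\qquad\|G\|_F^2\le\{1+o(1)\}(m+2K_0n_c).$$
We have $En_c=(m-1)/b$, so $K_0n_c=o_p(m)$. The inequalities $\|\Pi\|\le\varrho\|G\|$ and $\|\Pi\|_F\le\varrho\|G\|_F$ now give the first two bounds in (3.2).

Step 3. The number $A_{ll}^{-2}$ is the mean squared residual in the pilot regression of coordinate $l$ on the earlier coordinates of its block. With probability at least $1-q/b$, this block contains all coordinates $j\ge1$ with $l-q\le j<l$. In that case, $A_{ll}^{-2}$ is at most the pilot mean square of the population residual that defines $d_l^{(q)}$.

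That mean square has expectation $d_l^{(q)}$ and, by Assumption 2.3, variance at most $2\omega(d_l^{(q)})^2/N$. The same reasoning applies to $B$. Hence the event
$$\mathcal E_l=\big\{A_{ll}^{-2}\le(1+N^{-1/4})d_l^{(q)},\ \ B_{l+K,l+K}^{-2}\le(1+N^{-1/4})\tilde d_{l+K}^{(q)}\big\}$$
fails with probability at most $2q/b+4\omega N^{-1/2}+1/n=o(1)$, uniformly in $l$.

Put $z_l=\sigma_{l,l+K}^2/(d_l^{(q)}\tilde d_{l+K}^{(q)})$. Markov's inequality gives $\sum_lz_l\mathrm I(\mathcal E_l^c)=o_p(\sum_lz_l)$. By (2.1),
$$\|\theta\|^2\ge(1+N^{-1/4})^{-2}\sum_lz_l\mathrm I(\mathcal E_l)=\{1-o_p(1)\}mg_q(K).$$
This gives the third bound in (3.2).

**Case (c).** By Lemma 3.3, case (b) applies with a slightly smaller $\beta$. □

### 3.3 The Proof of Theorem 2.3

*Proof.* We use a prior with random signs, as is classical in minimax testing (Ingster and Suslina [2003]). The signs are attached to products of forward and backward innovations. Let $P_0$ be the law of the sample under $\Sigma_0$.

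In case (a), put $\ell=\log|\mathcal K|$. Among the $\lceil|\mathcal K|/2\rceil$ smallest elements of $\mathcal K$, choose $k$ with $P_0(\tilde K=k)\le2e^{-\ell}$. Then $p-k\ge|\mathcal K|/2$. In case (b), put $\ell=1$ and $k=K$, so that $P_0(\tilde K=k)\to0$. In both cases let
$$m=p-k,\qquad\mu^2=\beta\sqrt{\ell/m}\to0,\qquad a=\mu/\sqrt n.$$

Step 1 (the alternatives). Write $\Sigma_0=LL^\top=UU^\top$, with $L$ lower triangular and $U$ upper triangular. Both factors have bandwidth at most $K_0$. Let $u_l$ and $w_l$ be the columns of the orthogonal matrices $\Sigma_0^{-1/2}L$ and $\Sigma_0^{-1/2}U$. Then
$$u_l^\top w_j=(L^{-1}U)_{lj}=0\qquad\text{if }j-l>K_0.\tag{3.4}$$
For $s\in\{-1,1\}^m$, define
$$F=a\sum_{l=1}^ms_lw_{l+k}u_l^\top,\qquad\Sigma_s=\Sigma_0^{1/2}(I+F+F^\top)\Sigma_0^{1/2}.$$
We have $\|F\|=a$ and $\|F\|_F=a\sqrt m$. In particular, $\Sigma_s\simeq\Sigma_0$.

The vector $\Sigma_0^{1/2}u_l$ is column $l$ of $L$, and is supported on $[l,l+K_0]$. Likewise, $\Sigma_0^{1/2}w_{l+k}$ is supported on $[l+k-K_0,l+k]$. Since $k>K_0$, the matrix $\Sigma_s$ has bandwidth exactly $k$, with
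$$(\Sigma_s)_{l,l+k}=as_lL_{ll}U_{l+k,l+k}.$$
For $\Sigma_0$ we have $d_l^{(\infty)}=L_{ll}^2$ and $\tilde d_j^{(\infty)}=U_{jj}^2$. By Lemma 3.3, $\Sigma_s$ has $g_\infty(k)=\{1+o(1)\}a^2$, as required. If $\Sigma_0=I$, it has unit diagonal and $h(k)=a^2$.

Step 2 (an approximating model). Put $\mathbf Z_i=\Sigma_0^{-1/2}\mathbf X_i$ and $\zeta_i=(I-F)\mathbf Z_i$. Let $\mathbb Q_s$ be the law under which the $\zeta_i$ are i.i.d. $N(0,I)$. Under $P_{\Sigma_s}$ they are i.i.d. $N(0,I+\Delta)$, where
$$\Delta=-F^2-(F^\top)^2-FF^\top+F^2F^\top+F(F^\top)^2.$$
For large $n$, $\|\Delta\|\le1/2$ and $\|\Delta\|_F\le5a^2\sqrt m$. The Kullback–Leibler divergence of $P_{\Sigma_s}$ from $\mathbb Q_s$ is therefore
$$\frac n2\{\operatorname{tr}\Delta-\log\det(I+\Delta)\}\le\frac n2\|\Delta\|_F^2\le\frac{13\beta^2\ell}n\to0.$$
By Pinsker's inequality, their total variation distance tends to zero uniformly in $s$. It is thus enough to prove $\bar{\mathbb Q}(\tilde K=k)\to0$, where $\bar{\mathbb Q}=2^{-m}\sum_s\mathbb Q_s$.

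Step 3 (the likelihood ratio). By (3.4), $F^\top u_l\in\operatorname{span}(u_1,\dots,u_{l-1})$. Hence $\det(I-F)=1$, and
$$\frac{d\mathbb Q_s}{dP_0}=\exp\sum_{i=1}^n\Big(\mathbf Z_i^\top F\mathbf Z_i-\frac12\|F\mathbf Z_i\|^2\Big)=\prod_{l=1}^me^{s_ly_l-\mu_l^2/2},$$
where
$$y_l=a\sum_i(u_l^\top\mathbf Z_i)(w_{l+k}^\top\mathbf Z_i),\qquad\mu_l^2=a^2\sum_i(u_l^\top\mathbf Z_i)^2.$$
These statistics do not involve $s$. Therefore $\Lambda=d\bar{\mathbb Q}/dP_0$ satisfies
$$\log\Lambda=\sum_{l=1}^m(\log\cosh y_l-\mu_l^2/2).$$

Step 4 (its size). Work under a fixed $\mathbb Q_s$. Let $\mathcal G_l$ be generated by $u_j^\top\zeta_i$ for $j\le l$ and $w_{j+k}^\top\zeta_i$ for $1\le j<l$, over all $i$. Since $(I-F^\top)^{-1}u_l\in\operatorname{span}(u_1,\dots,u_l)$, each $u_l^\top\mathbf Z_i$ is $\mathcal G_l$-measurable. Moreover,
$$w_{l+k}^\top\mathbf Z_i=as_lu_l^\top\mathbf Z_i+w_{l+k}^\top\zeta_i.$$
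By (3.4) and orthonormality, the variables $w_{l+k}^\top\zeta_i$ are i.i.d. standard normal and independent of $\mathcal G_l$. Thus $y_l$ is $\mathcal G_{l+1}$-measurable, and its law given $\mathcal G_l$ is $N(s_l\mu_l^2,\mu_l^2)$.

For all real $y$, we have $0\le\log\cosh y\le y^2/2$ and $\log\cosh y\le y^2/2-y^4/12+Cy^6$, where $C$ denotes an absolute constant. Consequently,
$$E(\log\cosh y_l-\mu_l^2/2\mid\mathcal G_l)\le\mu_l^4/4+C(\mu_l^6+\mu_l^{12}),$$
$$\operatorname{Var}(\log\cosh y_l\mid\mathcal G_l)\le C(\mu_l^4+\mu_l^8).$$
Each $\mu_l^2/\mu^2$ is distributed as $\chi_n^2/n$ times a constant between $(1+a)^{-2}$ and $(1-a)^{-2}$. Its moments of any fixed order are bounded, and $E|\mu_l^4/\mu^4-1|\to0$ uniformly in $l$ and $s$.

Recall that $m\mu^4=\beta^2\ell$ and $\mu\to0$. By Markov's inequality, the conditional means sum to at most $\beta^2\ell/4+o_p(\ell)$. The martingale remainder has variance $O(\ell)$. These bounds are uniform in $s$, so under $\bar{\mathbb Q}$,
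$$\log\Lambda\le\beta^2\ell/4+o_p(\ell)+O_p(\sqrt\ell).\tag{3.5}$$

Step 5 (conclusion). For every $y$,
$$\bar{\mathbb Q}(\tilde K=k)\le\bar{\mathbb Q}(\log\Lambda>y)+e^yP_0(\tilde K=k).$$
In case (a), take $y=(1+\beta^2/4)\ell/2$. Both terms tend to zero, by (3.5) and $\beta<2$. In case (b), let $y\to\infty$ slowly enough that the second term tends to zero. The first then tends to zero by (3.5). □

### 3.4 The Proof of Corollary 2.1

*Proof.* Let $\mathcal K=\{k:|k-k_n|\le w_n/2\}$. Both $\log|\mathcal K|$ and $\ell_k$ equal $\log w_n+O(1)$, uniformly over $k\in\mathcal K$.

If $\beta>2$, take $c_n=\sqrt{\log w_n}$, and choose $J$ and $\beta'$ with $2+4/J<\beta'<\beta$. Theorem 2.2(a), with $\omega=1$ and constant $\beta'$, applies to every sequence in $\mathcal U(\beta)$. Hence the supremum tends to zero.

If $\beta<2$, apply Theorem 2.3(a) with $\Sigma_0=I$ and a constant in $(\beta,2)$. The resulting matrices belong to $\mathcal U(\beta)$ for large $n$. □

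### 3.5 The Proof of Theorem 2.4

*Proof of (a).* Let $b_k=64\tau M_k/n$. Call a group *bad* at lag $k$ if the average squared error of its estimates of $\sigma_{l,l+k}$, $1\le l\le p-k$, exceeds $b_k$. This average has expectation at most $\tau/\lfloor n/M_k\rfloor\le b_k/32$. So the groups are bad independently, each with probability at most $1/32$.

At least half of them are bad with probability at most $2^{M_k}32^{-M_k/2}\le e^{-M_k}$. Summing over the lags gives at most $2e^{-c_n}\sum_ii^{-2}\le4e^{-c_n}$.

Outside these events, no lag $k>K$ is active. If $K\ge1$, then $4b_K<h(K)\le\tau$, which implies $M_K<n$. By the triangle inequality, each good group reports a value of at least $(\sqrt{h(K)}-\sqrt{b_K})^2>b_K$. Hence lag $K$ is active.

*Proof of (b).* Let $a^2=\log|\mathcal K|/(4n)\le1/16$, and set
$$X_{1l}=\sqrt2\cos(l\varphi+\psi).$$
Here $\varphi$ and $\psi$ are independent and $\psi$ is uniform on $[0,2\pi]$. The angle $\varphi$ is uniform under $P_0$, and has density $(1+2a\cos k\varphi)/(2\pi)$ under $P_k$. Under $P_k$ the mean is zero, and
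$$\sigma_{lj}=E\cos\{(l-j)\varphi\}=\mathrm I(l=j)+a\,\mathrm I(|l-j|=k).$$
Thus the bandwidth is $k$, $h(k)=a^2$ and $\|\Sigma-I\|\le1/2$.

The likelihood ratio of the $n$ pairs of angles has second moment $(1+2a^2)^n\le|\mathcal K|^{1/2}$ under $P_0$. Choose $k\in\mathcal K$ with $P_0(\tilde K=k)\le1/|\mathcal K|$. The Cauchy–Schwarz inequality gives $P_k(\tilde K=k)\le|\mathcal K|^{-1/4}$. □
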